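# Learning under Catalog Dynamics: One Policy Makes a Large Cache Nearly Optimal for Every Box Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Documents are published, attract requests for a while, and perish. The Box Model describes such traffic: publications form a Poisson process, and each document is requested at a constant intensity throughout its lifespan. We ask whether a cache can perform as well as possible on this traffic without knowing the distribution of intensities and lifespans.

For documents of equal size that are fetched on request, we give one policy that nearly matches the best online policy informed of this distribution. For an accuracy $\varepsilon$ and a cache size $C\ge\tilde O(\varepsilon^{-3})$, it loses $\tilde O(\varepsilon n+C/\varepsilon^2)$ expected hits out of $n$ expected requests, uniformly over all Box Models of finite request rate. The result extends to popularity profiles of bounded normalized variation. The learning period is then exponential in a power of $1/\varepsilon$, and we show that such growth is unavoidable. For arbitrary two-step profiles, or for boxes published at arbitrary times, no uniform guarantee exists.

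## I. Introduction

A cache in a content delivery network has little time to learn about a document. Most documents receive only a few requests, and a popularity estimate may become reliable only when the document is about to perish.

Olmos, Kauffmann, Simonian and Carlinet [1] studied which features of this traffic matter for a Least-Recently-Used (LRU) cache. On two operator traces, the hit ratio barely changed when each document was shifted to a random position in time. It also barely changed when the inner requests of each document were redrawn uniformly. These two invariants led them to the *Box Model*, in which a document is described by an intensity $\lambda$ and a lifespan $\tau$. They expressed the LRU hit ratio through the joint law of $(\lambda,\tau)$.

An operator would like to go further and run the best policy for this traffic. That policy depends on the law of $(\lambda,\tau)$, and the same study shows how hard this law is to obtain. Intensities are heavy-tailed and depend on lifespans. Lifespans may exceed the observation window. Documents with a single request, which form a majority, give no estimate of either parameter.

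There is also an obstacle of principle. A policy that knows the model can read the first requests of a document as a signature of its future. A learner may need arbitrarily long to discover what each signature means.

We show that the two invariants of [1] remove this obstacle. Our benchmark is the best online policy that knows the model and sees the same requests. Documents have equal size and enter the cache only when requested. We prove the following, where $\tilde O$ hides logarithmic factors.

**(i)** For $C\ge\tilde O(\varepsilon^{-3})$, one policy comes within $\tilde O(\varepsilon)$ of the optimal hit ratio in every Box Model of finite request rate, over every horizon with at least $C/\varepsilon^3$ expected requests.

**(ii)** A similar policy works for all profiles of bounded normalized variation. The required cache size remains polynomial in $1/\varepsilon$, but the learning period is necessarily exponential in a power of $1/\varepsilon$.

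**(iii)** If boxes are replaced by arbitrary non-increasing two-step profiles, or Poisson publications by an arbitrary schedule, every policy loses a constant fraction of the requests on some arbitrarily long instances.

Section II reviews earlier work. Section III gives the model and the positive results, and Section IV the negative ones. Section V builds and analyzes the policy. All proofs are completed in the appendix.

## II. Related Work

Two lines of work are relevant: caching under a known request model, and caching policies that learn.

Poisson cluster, or shot noise, models of a dynamic catalog were proposed in [1] and [2]. The Che approximation for LRU under these models is justified in [3], [4].

The closest work to ours is that of Leconte et al. [5]. They prove that a threshold on the request count, depending on the age of the document, is asymptotically optimal for boxes. They assume a common known lifespan, a known popularity law, known publication times and free cache updates. For stationary request processes of known law, optimal timers are studied in [6] and optimal causal policies in [7], [8]. Our upper bound on the optimum uses the familiar idea of putting a price on memory, as in the timer optimization of [6].

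Among learning policies, those of [9], [10] compete with the best static cache content. Those of [11] tune timers toward a target hit ratio, and those of [12] compete with the best fixed timer. EVA [13] and LHD [14] sort objects into classes and learn the reuse statistics of each class. Lease caching [15] assigns storage durations from such statistics. Our policy follows these last designs. The new point is that one fixed set of classes competes with *all* online policies, uniformly over an unrestricted family of laws. We know of no earlier guarantee of this kind for a dynamic catalog, nor of corresponding impossibility results.

Learning about one document from the others is the empirical Bayes idea of Robbins [16]. Competing uniformly with an informed benchmark that cannot exploit names is in the spirit of [17], [18].

## III. Model and Main Results

### A. Catalog and Request Processes

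Documents are published according to a Poisson process of rate $\gamma$ on $\mathbb R$. Each receives an independent *profile* $\Lambda\ge0$, which vanishes on the negative axis and has *volume* $v=\int\Lambda>0$. A document published at time $a$ is requested according to a Poisson process of intensity $\Lambda(t-a)$.

A *model* consists of $\gamma$ and the law of $\Lambda$. We always assume that the request rate $\rho=\gamma\,\mathbb E[v]$ is finite. In a **Box Model**, $\Lambda=\lambda\mathbf 1_{[0,\tau]}$, with any joint law of $(\lambda,\tau)$.

Let $V$ be the total variation of $\Lambda$ on $\mathbb R$. A model is **$(A,\varepsilon)$-regular** if a fraction at least $1-\varepsilon^2$ of its request rate comes from profiles for which some $\tau>0$ satisfies
$$\int_\tau^\infty\Lambda\le\varepsilon^2v,\qquad \tau V\le Av. \tag{1}$$
Condition (1) is unaffected by rescaling time or volume. If all profiles are rescalings of finitely many shapes of bounded variation, such as exponential or power-law decays, then $A$ depends only on these shapes and on $\varepsilon$. Every model with profiles of bounded variation is $(A,\varepsilon)$-regular for some $A$.

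### B. Policies and Benchmark

Documents carry independent uniform names in $[0,1]$. A *policy* observes the times and names of the requests from time $0$ onward. It starts empty and stores at most $C$ documents. It may insert a document when that document is requested, may evict at any time, and may randomize. Its bookkeeping is not charged against $C$.

Fix a horizon $W$, and let $n=\rho W$. Let $\mathrm{OPT}$ be the supremum of the expected number of hits in $[0,W]$ over all policies, including those designed for the given model and horizon. The *loss* of a policy is $\mathrm{OPT}$ minus its own expected number of hits.

### C. Guarantees

Throughout, $1/\varepsilon$ and $A$ are positive integers, and $\varepsilon$ is below a suitable absolute constant. Constants in $O(\cdot)$ are absolute. We set $L=\lceil\ln^2(1/\varepsilon)\rceil$.

**Theorem 1.** *Let $C\ge L^2\varepsilon^{-3}$. There is a policy, depending only on $C$ and $\varepsilon$, whose loss in every Box Model and over every horizon is*
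$$O\big(L^3\varepsilon n+L^2C/\varepsilon^2\big).$$

The policy is told neither the request rate nor any time scale. With the smallest admissible $\varepsilon$, it depends on $C$ alone, and its hit ratio is within $\tilde O(C^{-1/3})$ of the optimum whenever $n\ge C^2$.

**Theorem 2.** *Let $Q=A/\varepsilon$ and $C\ge Q^8$. There is a policy, depending only on $C$, $A$ and $\varepsilon$, whose loss in every $(A,\varepsilon)$-regular model and over every horizon is*
$$O\big(\varepsilon n+C\exp(Q^{39})\big).$$

## IV. Role of the Two Invariants

We now remove the two ingredients of the Box Model in turn. To remove Poisson publications, we consider a *schedule*, that is, a finite list of boxes $(a,\lambda,\tau)$. In that case $\mathrm{OPT}$ may depend on the list, names remain random, and $n$ is the expected number of requests.

**Theorem 3.** *The following hold for every policy.*

*(a) Let $C\ge1/\varepsilon$ and $C/\varepsilon^2\le n_0\le\exp(\varepsilon^{-1/6})$. For some $(4\cdot10^4,\varepsilon)$-regular model with non-increasing profiles, and some horizon with $n\in[n_0,2n_0]$, the loss is at least $\varepsilon n$.*

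*(b) Let $C\ge100$ and let $n_0$ be arbitrary. For some model whose profiles are non-increasing and take two positive values, and some horizon with $n\ge n_0$, the loss is at least $10^{-7}n$.*

*(c) Let $C\ge1$ and let $n_0$ be arbitrary. For some schedule with $n\ge n_0$, the loss is at least $n/60$.*

In (a) and (b), an initial burst identifies the type of a document, and the type determines whether more requests will follow. A regular burst can encode exponentially many types in its shape. An unrestricted burst can encode arbitrarily many in its duration. In (c), documents perish in batches, and only the informed policy knows which batch to keep.

For caches of size polynomial in $1/\varepsilon$ and large enough for Theorems 1 and 2, we obtain the following picture.

| Traffic | Requests needed for uniform accuracy $\varepsilon$ |
|---|---|
| Poisson publications, boxes | $\tilde O(C/\varepsilon^3)$ |
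| Poisson publications, regular profiles (fixed large $A$) | $\exp(\varepsilon^{-\Theta(1)})$ |
| Poisson publications, two-step profiles | unbounded |
| Arbitrary schedule of boxes | unbounded |

## V. Mathematical Analysis

### A. The Typical Request

A *typical request* is generated as follows. Choose $\Lambda$ from its law biased by $v$, and an age $U$ with density $\Lambda/v$. Relative to the request, the other requests of the document form a Poisson process of intensity $\ell(u)=\Lambda(U+u)$.

By the Mecke formula [19], the expectation of a sum over requests is $\rho$ times the time integral of the expectation for a typical request. The other documents then form an independent copy of the traffic.

Let $G$ and $G^-$ be the gaps to the next and previous requests of the same document, infinite if there is none. A *lease* $\theta\ge\varepsilon$ keeps the document from time $\varepsilon$ to time $\min(G,\theta)$ after the request. Its reward, its memory cost and its gain at price $p$ are
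$$x(\theta)=\mathbf 1_{\{\varepsilon<G\le\theta\}},\qquad y(\theta)=(\min(G,\theta)-\varepsilon)^+,\qquad g_p=x-py .$$
Given $\ell$ and the past, the mean gain is
$$\int_\varepsilon^\theta(\ell(u)-p)\exp\Big(-\int_0^u\ell\Big)\,du. \tag{2}$$

Set $\Theta=1/\varepsilon$. For a typical request at time $t$, define
$$B_t(p)=\sup\mathbb E[g_p(\theta^*)],$$
where the supremum is over all rules $\theta^*\in[\varepsilon,\Theta]$ that depend on the requests of the document in $[0,t)$. It is attained, because the conditional mean gain is continuous in $\theta$.

### B. The Policy

The policy has three durations $H,D,T$, with $D\ge2H$ and $T\ge\max(D,\varepsilon^{-2})$, and a finite set of *cells*. These are specified in Sections V-D and V-E.

*Groups.* Names split the documents into three independent groups, each of request rate $r=\rho/3$. Each group has $c=\lfloor C/3\rfloor$ slots. We describe how one group is served. The other two, in cyclic order, are its *clock group* and its *training group*.

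*Front cache.* All requests of the group pass through an LRU cache of $b=\lfloor\varepsilon c\rfloor$ slots. The other $c-b$ slots form the *lease area*.

*Time unit.* Let $S$ be the time at which $\lfloor b/2\rfloor$ distinct documents of the clock group have been requested. Time is measured in units of $S/\varepsilon$.

*Cells.* A request at time $t\ge D$ is

- *young* if its document has no request in $[0,t-H)$;
- *old* if its document has a request in $[t-D,t-H)$;
- *dormant* otherwise.

The cell of a young or old request is a function of this status and of the document's requests in $[t-H,t)$, taken relative to $t$.

*Leases.* A *table* $\pi$ assigns to each cell $z$ a distribution $\pi_z$ on the grid $\{\varepsilon,2\varepsilon,\dots,\Theta\}$. A request in cell $z$ draws its lease from $\pi_z$. A dormant request gets the null lease $\theta=\varepsilon$. When a lease starts, the document is copied from the front cache to the lease area. The lease is refused if the document has left the front cache or if the area is full.

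*Training.* Epoch $i$ is the interval $[iT,(i+1)T)$. For $i\ge1$, let $X_{z,\theta}$ and $Y_{z,\theta}$ be the sums of $x(\theta)$ and $y(\theta)$ over the training requests of epoch $i$ in cell $z$. Put
$$\hat x(\pi)=\frac1T\sum_{z,\theta}\pi_z(\theta)X_{z,\theta},\qquad \hat y(\pi)=\frac1T\sum_{z,\theta}\pi_z(\theta)Y_{z,\theta}.$$
These are known by the end of epoch $i+1$. In epoch $i+2$, the policy uses a solution $\hat\pi$ of the linear program
$$\text{maximize }\hat x(\pi)\quad\text{subject to }\hat y(\pi)\le(1-6\varepsilon)c. \tag{3}$$
No lease is issued before time $3T$. Current and pending leases are cancelled at the end of each epoch.

### C. General Loss Estimate

Call a hit *long* if it comes more than $\varepsilon$ after the previous request of the document. We credit it to that previous request. The first proposition holds in any fixed time unit.

**Proposition 4.** *For every policy, every $q\ge0$ and every interval $I\subset[0,W]$, the expected number of long hits credited to $I$ is at most*
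$$\rho\int_IB_t(q)\,dt+(q+\varepsilon)\,C\,(|I|+\Theta).$$

We need cells that are fine enough to approach this bound and coarse enough to be learned.

For $M\ge1$, call the cells **$(\eta,M)$-sufficient** for a model if the following holds in every time unit. For all $t\ge D$ and $p\in[\varepsilon,1]$, some table that uses only leases with $p\theta\le M$ satisfies
$$\mathbb E[g_p(\theta)]\ge B_t(p+4\varepsilon)-\eta$$
for a typical request at time $t$.

Call the cells **learnable** if there are numbers $w_z,u_z>0$ such that one document contributes at most $w_z$ to each $X_{z,\theta}$ and each $Y_{z,\theta}$, and
$$\sum_ze^{-u_z}\le\varepsilon^3/4,\qquad\sum_zw_zu_z\le\varepsilon^2cT. \tag{4}$$

**Proposition 5.** *If $c\ge\varepsilon^{-3}$ and the cells are learnable and $(\eta,M)$-sufficient, the loss of the policy is $O((\varepsilon+\eta)n+MCT)$.*

### D. Application to the Box Model

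Take $H=L/\varepsilon^2$, $D=T=2H$ and $K=4H$. Let $N$ be the number of requests of the document in $[t-H,t)$. For a young request, let $R\le H$ be the time since its first observed request.

We bin $N$ into $\{0\}$, geometric intervals of ratio $1+\varepsilon$ covering $[1,K]$, and $(K,\infty)$. We bin $R$ into $[0,\varepsilon^3)$ and geometric intervals of ratio $1+\varepsilon$ covering $[\varepsilon^3,H]$. The cell of an old request is its $N$-bin. The cell of a young request is its pair of bins, except that $R$ is ignored when $N>K$.

**Proposition 6.** *These cells are $(O(L^3\varepsilon),2L)$-sufficient for every Box Model. They are learnable if $C\ge L^2\varepsilon^{-3}$.*

Binning does discard information. After $k$ requests, the position within a cell depends on $\lambda$ by about $\varepsilon\sqrt k$ in total variation. By then, however, $\lambda$ is known to relative precision about $1/\sqrt k$, which limits the value of further information. The proof shows that these two factors multiply.

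Propositions 5 and 6 give Theorem 1.

### E. Application to Regular Profiles

Take $H=Q^{10}$, $D=Q^{16}$ and $T=\exp(Q^{38})$. The cell of an old request is $\min(N',2Q^4)$, where $N'$ counts the requests of the document in $[t-Q^4,t)$. For a young request, divide $[t-H,t)$ into bins of width $Q^{-28}$. Its cell is the set of occupied bins.

**Proposition 7.** *These cells are $(O(\varepsilon),1/\varepsilon)$-sufficient for every $(A,\varepsilon)$-regular model. They are learnable if $C\ge Q^8$.*

Propositions 5 and 7 give Theorem 2.

## VI. Conclusion

The Box Model was introduced to predict the performance of LRU. Its two invariants also allow a large cache to approach the online optimum without knowing the law of intensities and lifespans, after a number of requests that does not depend on this law. Neither invariant can simply be dropped. Replacing boxes by general regular profiles preserves the guarantee at an exponential cost in learning time.

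Our guarantees are additive in the hit ratio, and the exponents are not claimed to be sharp. The policy remembers every name it has seen, and it has not been evaluated on traces. Natural next questions are the exact learning rate for boxes, a multiplicative guarantee on misses, and the effect of limited bookkeeping.

## References

[1] F. Olmos, B. Kauffmann, A. Simonian, Y. Carlinet. Catalog dynamics: impact of content publishing and perishing on the performance of a LRU cache. arXiv:1403.5479, 2014.

[2] S. Traverso et al. Temporal locality in today's content caching: why it matters and how to model it. *ACM SIGCOMM CCR*, 2013.

[3] E. Leonardi, G. L. Torrisi. Least recently used caches under the shot noise model. *IEEE INFOCOM*, 2015.

[4] F. Olmos, C. Graham, A. Simonian. Cache miss estimation for non-stationary request processes. arXiv:1511.07392.

[5] M. Leconte et al. Placing dynamic content in caches with small population. arXiv:1601.03926.

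[6] A. Ferragut, I. Rodríguez, F. Paganini. Optimizing TTL caches under heavy-tailed demands. *ACM SIGMETRICS*, 2016.

[7] N. K. Panigrahy, P. Nain, G. Neglia, D. Towsley. A new upper bound on cache hit probability for non-anticipative caching policies. *ACM TOMPECS*, 2022.

[8] M. Carrasco, A. Ferragut, F. Paganini. Optimal local storage policy based on stochastic intensities and its large scale behavior. arXiv:2412.00279.

[9] G. Paschos, A. Destounis, L. Vigneri, G. Iosifidis. Learning to cache with no regrets. *IEEE INFOCOM*, 2019.

[10] A. Bura et al. Learning to cache and caching to learn: regret analysis of caching algorithms. arXiv:2004.00472.

[11] S. Basu et al. Adaptive TTL-based caching for content delivery. arXiv:1704.04448.

[12] S. Narayana, I. A. Kash. Custom keep-alive cache policies. arXiv:2603.03091.

[13] N. Beckmann, D. Sanchez. Maximizing cache performance under uncertainty. *IEEE HPCA*, 2017.

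[14] N. Beckmann, H. Chen, A. Cidon. LHD: improving cache hit rate by maximizing hit density. *USENIX NSDI*, 2018.

[15] P. Li et al. Beating OPT with statistical clairvoyance and variable size caching. *ACM ASPLOS*, 2019.

[16] H. Robbins. An empirical Bayes approach to statistics. *Third Berkeley Symposium*, 1956.

[17] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NIPS*, 2015.

[18] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. *ACM STOC*, 2016.

[19] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

## Appendix: Technical Proofs

### A. Proof of Theorem 3

Parts (a) and (b) share one construction. Set $\mu=10^{-4}$.

**Lemma 8 (Signatures).** *Let $\varphi_1,\dots,\varphi_J$ be intensities of volume $v\ge100$ that vanish outside $[0,\mu]$, and are non-increasing and at least $1$ on $[0,\mu]$. Suppose that a decoder, given a Poisson sample of $\varphi_j$ with times measured from its first point, returns $j$ with probability at least $1-\mu$, for every $j$. An empty sample counts as an error.*

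*Let $C\ge v$ and $10^8v^2C\le n_0\le J^{1/3}$. Then every policy has loss at least $\mu n/(4v)$, with $n\in[n_0,2n_0]$, in some model with profiles*
$$\varphi_j+\beta_j\mathbf 1_{(\mu,1+\mu]},\qquad\beta_j\in\{0,1\}.$$

*Proof.* Let the type $j$ of each document be uniform. Take $\gamma=100C$ and $W=n_0/(\gamma v)\ge10^6v$, so that $n_0\le n\le1.01n_0$. We average over independent Bernoulli$(\mu)$ bits $\beta_j$.

Call the two parts of a profile its *signature* and its *plateau*. Let $\mathcal D$ be the set of documents published in $[3,W-2]$. Let $n_1$ be the expected number of their requests, first requests excluded.

*An informed policy.* Split the cache into two areas of at least $C/3$ slots. At the first request of a document, store it in the first area for time $\mu$, if there is room. Then decode the requests seen so far. If the decoded type has bit $1$, move the document to the second area for time $1$, if there is room.

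A document of $\mathcal D$ finds the first area occupied by at most a Poisson number of others, with mean at most $\gamma\mu=C/100$. That area is therefore full with probability at most $e^{-C/2}$.

Given that the document has bit $1$, the mean number of others in the second area is at most $\gamma(\mu+1/J+\mu)\le0.03C$. By Markov's inequality, that area is full with probability at most $0.09$.

If both areas have room, requests other than the first are missed only when the bit is $1$ and either the signature is decoded wrongly or a plateau request falls in $(\mu,2\mu]$. Only plateau requests are then lost. The expected number of missed non-first requests per document is thus at most
$$(v+1)e^{-C/2}+\mu(0.09+\mu+2\mu)\le0.2\mu .$$
Hence the mean of $\mathrm{OPT}$ is at least $n_1-0.2\mu\gamma(W-5)$.

*An uninformed policy.* Call a request *critical* if it is the first plateau request of a document with a nonempty signature sample. A document of $\mathcal D$ has one with probability $\mu(1-e^{-1})(1-e^{-v})\ge0.6\mu$.

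Suppose first that each document has its own independent bit, and reveal publication times and types. Until a plateau request occurs, the conditional probability of bit $1$ is at most $\mu$. A stored document therefore produces critical hits at rate at most $\mu$. Their expected total is at most $\mu CW=0.01\mu\gamma W$.

The actual bits have this law unless two of the $m$ documents published in $[-2,W]$ share a type. That event adds at most $\mathbb E[m^3]/J\le n_0^3/J\le1$ critical hits. Documents outside $\mathcal D$ contribute at most $7\gamma(v+1)$ expected requests.

The mean loss is therefore at least
$$0.4\mu\gamma(W-5)-0.01\mu\gamma W-1-7\gamma(v+1)\ge0.3\mu\gamma W.$$
Some choice of bits attains this bound, and $0.3\mu\gamma W\ge\mu n/(4v)$. ∎

**Part (a).** Let $m=\lfloor(\mu/(4\varepsilon))^{1/5}\rfloor$ and $v=m^5$. Divide $[0,\mu]$ into $2m$ equal intervals. For each $e\in\{-1,1\}^{2m}$ of zero sum, give interval $i$ the intensity
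$$\frac v\mu\Big(1+\frac{2m+1-2i+e_i}{4m}\Big).$$
This defines $J\ge2^m$ non-increasing signatures of volume $v$, with values in $[v/(2\mu),3v/(2\mu)]$. The resulting profiles satisfy (1) with $\tau=1+\mu$ and $A=4/\mu$.

The sign $e_i$ shifts the mean count of interval $i$ by $\pm v/(8m^2)$, and the count has variance at most $v/m$. The first request comes before $\mu/\sqrt v$, except with probability at most $e^{-\sqrt v/2}$. Using it as the origin then changes each mean by at most $1.5\sqrt v$. By Chebyshev's inequality and a union bound, thresholding the counts recovers $e$ with error probability $O(m^4/v)=O(1/m)$.

For small $\varepsilon$, this error is below $\mu$ and $J^{1/3}\ge\exp(\varepsilon^{-1/6})$. Also $v\le C$, $10^8v^2\le\varepsilon^{-2}$ and $\mu/(4v)\ge\varepsilon$. Lemma 8 gives the claim.

**Part (b).** We may assume $n_0\ge10^{12}C$. Take $v=100$, $J\ge n_0^3$, $\delta_j=\mu10^{-7j}$ and
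$$\varphi_j=\mathbf 1_{[0,\mu]}+\frac{v-\mu}{\delta_j}\mathbf 1_{[0,\delta_j]}.$$
The decoder returns $j$ if the first gap lies in $(\delta_{j+1},\delta_j]$. Its error probability is at most $101e^{-99}+\delta_{j+1}\sup\varphi_j<\mu$. Lemma 8 gives the claim.

**Part (c).** Repeat independent rounds of length $3$. In each round, one batch of $C$ documents is published at time $0$ and another at time $1$, all with $\lambda=6$. A fair coin chooses the batch that perishes at time $2$. The other perishes at time $3$. A round has $24C$ expected requests.

For any policy, first requests are misses, and the expected number of hits in $[1,2]$ is at most $6C$. For an uninformed policy, the content at time $2$ is independent of the coin. On average, at least $C/2$ survivors are then absent. Its expected number of hits in $[2,3]$ is thus at most $6C-(1-e^{-6})C/2$.

An informed policy empties the cache at the start of the round and stores the $N_1$ documents requested in $[0,1]$. It obtains every possible hit in that interval. If the first batch survives, it keeps them. Otherwise, each document first seen in $[1,2]$ replaces one of them, as long as any remains. In both cases it holds $N_1$ live documents throughout $[1,2]$.

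Let $N_2$ be the number of documents of the second batch requested in $[1,2]$. At time $2$, the informed policy holds at least $C-2(C-N_1)-(C-N_2)$ survivors, and it keeps them. Since $\mathbb E[C-N_i]=Ce^{-6}$, its mean advantage per round is at least
$$(1-e^{-6})C/2-24e^{-6}C>24C/60 .$$
Some sequence of coins gives the required schedule. ∎

### B. Proof of Proposition 4

Let the policy empty its cache after time $W$. Fix its random seed. For a given request, let $\theta$ be the time for which the policy would keep the document if it were never requested again, all other documents being unchanged.

By causality, the document is stored for time $\min(G,\theta)$, and its next request is a hit only if $G\le\theta$. Let $\theta'$ be the point of $[\varepsilon,\Theta]$ nearest to $\theta$. The indicator of a long hit is at most
$$x(\theta')+\mathbf 1_{\{\min(G,\theta)>\Theta\}}\le g_q(\theta')+(q+\varepsilon)\min(G,\theta,\Theta).$$
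By the capacity constraint, the sum of $\min(G,\theta,\Theta)$ over the requests in $I$ is at most $C(|I|+\Theta)$.

For a typical request at time $t$, condition on the seed, the name and all other documents. These are independent of the document's own requests. Then $\theta'$ depends only on its requests in $[0,t)$, so $\mathbb E[g_q(\theta')]\le B_t(q)$. The Mecke formula concludes the proof. ∎

### C. Proof of Proposition 5

We compare the hits of one group with $\mathrm{OPT}/3$.

*First step: the time unit.* Let $\Xi(t)$ be the mean number of distinct documents of a group requested in an interval of length $t$. Their first requests after time $0$ form a Poisson process with mean function $\Xi$ [1, Proposition 1]. Hence $\Xi(S)$ is a Gamma variable of shape $\lfloor b/2\rfloor$. By Chebyshev's inequality,
$$\varepsilon c/4\le\Xi(S)\le3b/4$$
with probability $1-O(\varepsilon)$. The complementary event costs $O(\varepsilon n)$.

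Fix such a value of $S$, and pass to the unit in which $S=\varepsilon$. The served and training groups are independent of $S$. An interval of length $\varepsilon$ contains $r\varepsilon$ requests on average, and at most one request with $G>\varepsilon$ per document. Therefore
$$c\le4r,\qquad r\,\mathbb P(G>\varepsilon)\le c. \tag{5}$$

After a request, the document stays in the front cache for time $\varepsilon$ unless $b$ other documents of its group are requested meanwhile. Their number is Poisson with mean at most $3b/4$, so this has probability $O(\varepsilon)$, independently of the document. Hits that are not long thus account for $O(\varepsilon n)$ of the loss. By (5), long hits credited to $[0,3T)$ account for $O(cT)$.

*Second step: drift.* For $t\ge D$, let $x_t(\pi)$ and $y_t(\pi)$ be $r$ times the mean reward and mean cost of a typical request at time $t$ under table $\pi$.

Fix the relative request times and let $t$ increase. The only possible change of cell or status is from young to dormant, and it is permanent. Thus $x_t(\pi)$ and $y_t(\pi)$ are non-increasing in $t$. The function
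$$d(t)=r\,\mathbb P(\text{dormant at time }t,\ G>\varepsilon)$$
is non-decreasing and at most $c$. The numbers $d_i=d((i+3)T)-d(iT)$, $i\ge1$, therefore sum to at most $3c$.

*Third step: training.* Fix $i\ge1$. Let $\bar x$ and $\bar y$ be the averages of $x_t$ and $y_t$ over epoch $i$. They are the means of $\hat x$ and $\hat y$, and $\bar x\le c$ by (5).

If $Z$ is a sum over a Poisson process of terms in $[0,w]$, its Laplace functional gives $\mathbb E[e^{s(Z-\mathbb EZ)}]\le e^{s^2w\mathbb EZ}$ for $|s|\le1/w$. Taking $s=\pm\varepsilon/w$ yields
$$\mathbb P\big(|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ+wu/\varepsilon\big)\le2e^{-u}.$$
Apply this to every $X_{z,\theta}$ and $Y_{z,\theta}$, viewed as sums over documents. The grid has $\varepsilon^{-2}$ points. By (4), with probability at least $1-\varepsilon$, all tables satisfy
$$|\hat x-\bar x|\le2\varepsilon c,\qquad|\hat y-\bar y|\le\varepsilon\bar y+\varepsilon c.$$

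Assume this event, and let $\Phi=\max\{\bar x(\pi):\bar y(\pi)\le c\}$. A maximizer becomes feasible for (3) when mixed with the null table, the latter having weight $10\varepsilon$. Consequently
$$\bar x(\hat\pi)\ge\Phi-O(\varepsilon c),\qquad\bar y(\hat\pi)\le(1-4\varepsilon)c. \tag{6}$$

*Fourth step: the price.* By linear programming duality, some $p_0\ge0$ satisfies
$$\Phi=p_0c+\max_\pi\big(\bar x(\pi)-p_0\bar y(\pi)\big).$$
The maximum is nonnegative and $\Phi\le c$, so $p_0\le1$. Put $p=\max(p_0,\varepsilon)$ and $q=p+4\varepsilon$.

For $t$ in epoch $i+2$, take the table $\pi$ given by sufficiency. Each of its leases has gain at least $-M$, and gain zero when $G\le\varepsilon$. By the second step,
$$\bar x(\pi)-p\bar y(\pi)\ge rB_t(q)-\eta r-Md_i .$$
Similarly, $x_t(\hat\pi)\ge\bar x(\hat\pi)-d_i$. Together with (6), this gives
$$x_t(\hat\pi)\ge pc+rB_t(q)-O(\varepsilon c+\eta r+Md_i). \tag{7}$$

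*Fifth step: serving.* Condition on the training group, which fixes $\hat\pi$. Ignore refusals for a moment. Each document holds at most one lease at a time, so the number of other documents holding one at a given time of epoch $i+2$ is Poisson. By the monotonicity in the second step, its mean is at most
$$y_{(i+2)T}(\hat\pi)\le\bar y(\hat\pi)\le(1-4\varepsilon)c.$$
The lease area has at least $(1-\varepsilon)c$ slots. By Chebyshev's inequality and $c\ge\varepsilon^{-3}$, a lease finds it full with probability $O(\varepsilon)$.

Let $I$ be the intersection of epoch $i+2$ with $[0,W]$. Discard the requests in the last $\Theta$ time units of $I$. The expected number of long hits credited to $I$ is then at least
$$\int_Ix_t(\hat\pi)\,dt-O(\varepsilon c|I|+c\Theta).$$
Failure of the training event costs a further $O(\varepsilon c|I|)$. By (7), the shortfall from one third of the bound in Proposition 4 is
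$$O\big((\varepsilon c+\eta r)|I|+Md_iT+c\Theta\big).$$

There are at most $W/T$ such intervals, and $\Theta/T\le\varepsilon$. Summing with $c\le4r$ and $\sum d_i\le3c$ proves the proposition. ∎

### D. Proof of Proposition 6

*Learnability.* The leases of one document are disjoint in time. There are three kinds of cells.

- There are $O(L/\varepsilon^2)$ young cells with $N\le K$. A document visits such a cell at most $1+\varepsilon K$ times, within a period of length at most $\varepsilon H$. We may take $w_z=O(L/\varepsilon)$.
- There are $O(\sqrt L/\varepsilon)$ old cells with $N\le K$. A document has at most $2K+2$ requests with $N\le K$ per epoch. We may take $w_z=O(L/\varepsilon^2)$.
- There are two cells with $N>K$. A document has at most $T/\varepsilon+1$ requests with $G>\varepsilon$ per epoch. We may take $w_z=O(L/\varepsilon^3)$.

With a suitable $u_z=O(\sqrt L)$, the first condition in (4) holds and $\sum w_zu_z=O(L^{5/2}\varepsilon^{-3})$. For small $\varepsilon$, this is below $\varepsilon^2cT=2Lc$.

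*Sufficiency.* Fix $t\ge2H$ and $p\in[\varepsilon,1]$, and put $q=p+4\varepsilon\le2$. Let $\theta^*$ attain $B_t(q)$. We call a quantity *negligible* if it is $O(\varepsilon^k)$ for every $k$, as is $e^{-\kappa L}$ for fixed $\kappa>0$.

Given $(\lambda,\tau)$, the residual life $s=\tau-U$ is uniform on $[0,\tau]$. Hence
$$\mathbb E[Ne^{-\lambda s}]\le\mathbb E[\lambda\tau e^{-\lambda s}]\le1. \tag{8}$$

*First step: long leases are unnecessary.* Condition on the observed past. Let $\bar F(u)=\mathbb P(G>u)$ and $J(u)=\int_u^{\theta^*}\bar F$. For $\varepsilon\le u\le\theta^*$, optimality gives
$$0\le\mathbb E[g_q(\theta^*)-g_q(u)]\le\bar F(u)-qJ(u).$$
Thus $J'\le-qJ$ and $qJ(u)\le e^{-q(u-\varepsilon)}$. If $\theta^*>L/q$, truncating it to $L/q$ loses at most
$$\bar F(L/q)\le qJ((L-1)/q)\le e^{2-L}.$$
Rounding up to the grid loses at most $q\varepsilon$ more.

At a cost $O(\varepsilon)$, we may therefore assume that $\theta^*$ lies on the grid and is at most $\bar\theta$, the smallest grid point not below $\min(\Theta,L/q)$. Our table also uses leases at most $\bar\theta$, and $q\bar\theta\le L+1$. An event of probability $O(\varepsilon)$ can thus be ignored at a cost $O(L\varepsilon)$.

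*Second step: old and dormant requests.* Choose an endpoint $N_p$ of an $N$-bin in $[(p+\varepsilon)H,(p+3\varepsilon)H]$. The table gives an old request the lease $\bar\theta$ if $N\ge N_p$, and the null lease otherwise.

A request that is not young has $U>H$. The events $\{U>H,\ s<\Theta\}$ and $\{H<U<H+L/\varepsilon\}$ each have probability at most $\varepsilon$. Outside them, $\ell=\lambda$ on $[-H-L/\varepsilon,\Theta]$. By (2) and Poisson tail bounds, up to negligible probability:

- If $\lambda\ge q$, the request is old and $N\ge N_p$. The lease $\bar\theta$ gains at least as much as $\theta^*$.
- If $\lambda\le p$, then $N<N_p$. The table gains zero, and $\theta^*$ gains at most zero.
- If $p<\lambda<q$, the table's gain at price $p$ is nonnegative, and that of $\theta^*$ at price $q$ is nonpositive.

*Third step: extreme young cells.* Since $g_p\ge g_q$, we compare both rules at price $q$ from now on.

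If $N=0$, the observed past is empty and the table copies $\theta^*$.

If $N>K$, the table uses $\bar\theta$. Here $\lambda\ge q$ up to negligible probability. By (2), the loss is then at most $q\bar\theta e^{-\lambda s}$. By (8), its mean is $O(L/K)$.

If $1\le N\le K$ and $R<\varepsilon^3$, the table uses the null lease. The loss is at most
$$\mathbb P(G^-\le\varepsilon^3,\ \varepsilon<G<\infty)\le\mathbb E[\lambda\varepsilon^3e^{-\lambda\varepsilon}]\le\varepsilon^2.$$

*Fourth step: the law within the remaining cells.* For a young request, the intermediate requests are uniform given $(N,R,\lambda,\tau,U)$. We may therefore take $\theta^*$ to be a function of $\omega=(N,R)$.

Put $\alpha=U-R$, $\sigma=\tau-\alpha=R+s$ and $\zeta=(\lambda,\tau,\alpha)$. Let $\nu$ be the probability law of $(\lambda,\tau,U)$. On young requests with $N=k\ge1$, the change of variable from $U$ to $\alpha$ shows that $(\zeta,R)$ has the measure
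$$e^{-\lambda\min(\alpha,\,t-R)}\,f_k(R;\lambda)\,\mathbf 1_{\{R<\sigma\}}\;\nu(d\zeta)\,dR,\qquad f_k(R;\lambda)=\frac{\lambda^kR^{k-1}e^{-\lambda R}}{(k-1)!}. \tag{9}$$

For a remaining cell, let $k_0$ be its smallest count and $R_0$ the left endpoint of its $R$-bin. Put $\hat\lambda=k_0/R_0$. Call $\zeta$ *good* for the cell if
$$\sigma\ge(1+\varepsilon)R_0,\qquad(\alpha\le H\ \text{ or }\ \lambda H\le L),\qquad|\lambda R_0-k_0|\le2L\sqrt{k_0}.$$
The total probability of falling in one of these cells with $\zeta$ not good is $O(\varepsilon)$, for the following reasons.

- Failure of the first condition implies $s\le\varepsilon\tau$, which has probability $\varepsilon$.
- If the second fails, the first factor in (9) is at most $e^{-\lambda H}$. Since $\sum_k\int_0^Hf_k\,dR=\lambda H$, the total mass is at most $Le^{-L}$.
- By Gamma tail bounds, the mass of $\{|\lambda R-k|>L\sqrt k\}$, summed over $k\le K$, is negligible. Outside this set the third condition holds, because $\varepsilon k\le2\sqrt{Lk}$.

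Now condition on a cell and on $\zeta$ being good. The indicator in (9) equals $1$. The logarithm of the first factor varies by at most $\varepsilon L$ over the cell. Moreover,
$$\ln\frac{f_k(R;\lambda)}{f_k(R;\hat\lambda)}=k\ln(\lambda/\hat\lambda)-(\lambda-\hat\lambda)R$$
varies by $O(\varepsilon L\sqrt{k_0})$ over the cell. Indeed, if $k_0\le1/\varepsilon$, the cell has a single value of $k$. Otherwise $|\ln(\lambda/\hat\lambda)|\le4L/\sqrt{k_0}$ and $k-k_0\le\varepsilon k_0$. In both cases, $|\lambda-\hat\lambda|(R-R_0)\le2\varepsilon L\sqrt{k_0}$.

The laws of $\omega$ given different good values of $\zeta$ are therefore close to each other, and hence to their mixture:
$$d_{TV}\big(\mathcal L(\omega\mid\zeta),\mathcal L(\omega)\big)=O(\varepsilon L\sqrt{k_0}). \tag{10}$$

*Fifth step: resampling.* In this cell, the table draws an independent $\omega'$ from $\mathcal L(\omega)$ and uses the lease $\theta^*(\omega')$.

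Let $\psi(\theta;\lambda,s)$ be the gain (2) at price $q$ for $\ell=\lambda\mathbf 1_{[0,s]}$. Changing $(\lambda,s)$ changes $\psi$ by at most $O(L)$ times the total variation distance between the two laws of $G$.

For both rules, first replace $s=\sigma-R$ by $\sigma-R_0\in[s,s+\varepsilon\tau]$. Over all cells, this changes the mean gain by at most
$$O(L)\,\mathbb E\big[e^{-\lambda s}-e^{-\lambda(s+\varepsilon\tau)}\big]=O(L\varepsilon),$$
because $s$ is uniform on $[0,\tau]$.

It remains to compare the means of $h(\omega,\zeta)$ and $h(\omega',\zeta)$, where
$$h(\omega,\zeta)=\psi(\theta^*(\omega);\lambda,\sigma-R_0).$$
Subtract $h_0(\omega)=\psi(\theta^*(\omega);\hat\lambda,\infty)$, which has the same mean under $\omega$ and $\omega'$. Exponential laws of rates $\lambda$ and $\hat\lambda$ are within $|\lambda/\hat\lambda-1|$ in total variation. Hence
$$\sup_\omega|h-h_0|=O(L)\big(e^{-\lambda(\sigma-R_0)}+L/\sqrt{k_0}\big).$$
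Multiply this by (10) and sum over the cells with their probabilities. Since $\sigma-R_0\ge s$ and $\sqrt{k_0}\le N$, the loss is at most
$$O(\varepsilon L^2)\,\mathbb E[Ne^{-\lambda s}]+O(\varepsilon L^3).$$
By (8), this is $O(\varepsilon L^3)$. ∎

### E. Proof of Proposition 7

*Learnability.* There are $2^{Q^{38}}$ young cells. A document is young for time at most $H$, so we may take $w_z=2Q^{11}$ and $u_z=Q^{38}$. For the $2Q^4+1$ old cells, take $w_z=2QT$ and $u_z=8\ln Q$. The first condition in (4) holds, and $\sum w_zu_z=O(TQ^5\ln Q)\le\varepsilon^2cT$.

*Sufficiency.* Fix $t\ge D$ and $p\in[\varepsilon,1]$, and put $q=p+4\varepsilon$. Let $\theta^*$ be an optimal rule rounded up to the grid, which costs $O(\varepsilon)$. All gains are $O(1/\varepsilon)$, so we may ignore events of probability $O(\varepsilon^2)$. In particular, we assume that the profile satisfies (1) and that $U\le\tau$.

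We use three estimates, all conditional on $\Lambda$. Since $\sup\Lambda\le V$,
$$\mathbb P(G^-\le u)\le uV. \tag{11}$$
At most $\tau/u$ gaps longer than $u$ end by age $\tau$, and on average at most $\varepsilon^2v$ gaps end later. Dividing by $v$ gives
$$\mathbb P(u<G<\infty)=\mathbb P(u<G^-<\infty)\le\frac A{uV}+\varepsilon^2. \tag{12}$$
Finally, $U$ has density at most $V/v\le A/\tau$. The mean variation of $\ell$ on $[-w,w]$ is thus at most $2wVA/\tau$, and
$$\mathbb P(\ell\text{ oscillates by more than }\varepsilon\text{ on }[-w,w])\le2wVQ/\tau. \tag{13}$$

*First step: old and dormant requests.* The table gives an old request the lease $\Theta$ if $N'\ge(p+2\varepsilon)Q^4$, and the null lease otherwise. A request that is not young has $\tau\ge U>H$. A dormant one has $\tau\ge U>D$.

If $V>Q^3$, then $\mathbb P(G=\infty)\le1/v\le A/(\tau V)\le\varepsilon^2$. By (12), $G\le\varepsilon$ outside an event of probability $O(\varepsilon^2)$. All gains then vanish.

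If $V\le Q^3$, by (13) we may assume that $\ell$ oscillates by at most $\varepsilon$ on $[-Q^4,Q^4]$. When $\tau>D$, we may assume the same on $[-2H,2H]$. Chebyshev's inequality for $N'$ leaves three cases, up to probability $O(\varepsilon^2)$.

- Suppose that $\ell>q$ somewhere on $[-Q^4,Q^4]$. Then $\ell>p+3\varepsilon$ throughout, and $N'$ passes the threshold. The request is old: dormancy would require $\tau>D$ and no request in $[-2H,-H)$, which has probability at most $e^{-3\varepsilon H}$. By (2), the lease $\Theta$ at price $p$ gains at least as much as $\theta^*$ at price $q$.
- Suppose that $\ell<p$ somewhere on that interval. Then $\ell<p+\varepsilon$ throughout, and $N'$ fails the threshold. The table gains zero, and $\theta^*$ gains at most zero.
- Otherwise $p\le\ell\le q$. The table's gain is nonnegative, and that of $\theta^*$ is nonpositive.

*Second step: young requests with $G^-\le Q^{-5}$.* This event is a union of cells, and the table uses the null lease on it. Apply (11) when $V\le Q^3$ and (12) when $V>Q^3$. This gives
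$$\mathbb P(G^-\le Q^{-5},\ \varepsilon<G<\infty)=O(\varepsilon^2),$$
which bounds the gain of $\theta^*$.

*Third step: other young requests.* The table places one independent uniform point in each occupied bin and applies $\theta^*$ to the resulting past. This resampling does not change the cell.

If $V>Q^8$, then (12) with $u=Q^{-5}$ shows that the past is empty, outside an event of probability $O(\varepsilon^2)$. The two rules then agree.

If $V\le Q^8$, condition on $\ell$. The requests in $[-H,0)$ are independent of those outside this window. Replacing $\ell$ by its bin averages changes their law by at most $Q^{-28}V$ in total variation. For the averaged intensity, resampling preserves the law unless some bin holds two points, which has probability at most
$$HQ^{-28}V^2\le Q^{-2}\le\varepsilon^2.$$
Resampling therefore changes the joint law of the past and $G$ by $O(\varepsilon^2)$, and the mean gain by $O(\varepsilon)$. ∎
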